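# Encoding Path Rules in GraIL by Counting Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

GraIL is a graph neural network that predicts a relation between two entities from the subgraph around them. Its main theoretical guarantee, due to Teru, Denis and Hamilton, is that $k$ layers of dimension one can encode any path rule of length $k$. The original argument combines two lemmas with universal approximation, and it needs a sigmoid gate to take the value zero. Here we give a direct proof for the unmodified architecture. We write down parameters with entries in $\{0,1,-\tfrac12\}$ and compute the score in three equations. It is a positive constant times the number of groundings of the rule when the queried relation is the head of the rule, and zero otherwise. Two small examples show that the theorem fails under two stricter readings of its statement.

## 1. Introduction

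A knowledge graph (KG) stores facts as directed, labeled edges between entities. A missing fact can often be inferred from a path rule, such as

$$\texttt{based\_in}(X,Y)\leftarrow \texttt{works\_at}(X,Z)\wedge\texttt{located\_in}(Z,Y).$$

This rule names no entity, so it applies equally to graphs that were never seen in training.

Teru et al. (2020) designed GraIL, a graph neural network (GNN), for this inductive setting. Their Theorem 1 says that for each path rule, some one-dimensional GraIL model gives a non-zero score exactly when the body of the rule holds. Their appendix states a stronger form, in which the score must also vanish for every queried relation other than the head.

Their proof makes the attention network choose the correct relation at each layer. One lemma obtains such a network from universal approximation (Hornik, 1991). A second follows the non-zero states through the layers, after replacing the node labels with simpler ones. The first lemma needs attention exactly zero on unwanted edges, but GraIL's attention is a sigmoid and is always positive. Approximation does not close this gap, since an arbitrarily small message along a wrong path already makes the score non-zero.

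**Present work.** We prove the stronger form with attention that is *the same on every edge*. GraIL has a separate weight for each relation and layer, and these weights can be exactly zero, so they can do the choosing. Attention then has to convey only one bit, namely whether the query is the head. The proof uses no lemma, no approximation and no outside result. It keeps the sigmoid, the ReLU and the node labels as the model defines them. Appendix A contains all of it.

## 2. Related Work

**Rules as matrix products.** It is classical that products of adjacency matrices count walks. TensorLog (Cohen, 2016) and Neural LP (Yang et al., 2017) evaluate path rules this way, and NBFNet (Zhu et al., 2021) develops the recursion into a GNN. The meta-path networks of Ferrini et al. (2023) assign one relation to each layer. We borrow both ideas. Sending a signal from one target node and reading it at the other is the plan of Teru et al. themselves. What we add is an exact realization in one-dimensional GraIL, including the cancellation that enforces the condition on the head.

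**Logical expressiveness of GNNs.** Building on Barceló et al. (2020), Huang et al. (2023) and Qiu et al. (2024) characterize the formulas expressible by GNNs with a marked source node. Path rules are a special case. This route translates a formula into a network by structural induction, with a coordinate for each subformula and a suitably chosen update function. It therefore does not give dimension one in GraIL. Zhang and Yao (2022) prove a related theorem for RED-GNN, in which the edges of rule paths are those whose attention exceeds a threshold. We know of no earlier proof of the GraIL theorem itself besides the original.

**Limits of message passing.** Relational GNNs are bounded by a relational Weisfeiler–Leman test (Barceló et al., 2022), and Qiu et al. (2024) exhibit rule structures that their model class cannot separate. Proposition 1(a) applies the same standard method. It plays no part in the main proof.

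## 3. Proposed Approach

We first recall the model of Teru et al., then state the theorem and discuss its scope. We write $r(s,t)$ when $(s,r,t)$ is an edge, and $[P]\in\{0,1\}$ for the truth value of $P$. Graphs are finite and may contain loops and cycles.

### 3.1 Model Details

GraIL scores a query $(u,q,v)$, with two target nodes $u,v$ and a relation $q$, in three steps.

**Step 1: subgraph extraction.** Fix a radius $\rho$. From the knowledge graph $K$, take the subgraph induced by the targets and the nodes within undirected distance $\rho$ of both. Discard non-target nodes that are then isolated or farther than $\rho$ from a target. Finally, insert the edge $(u,q,v)$. We call the result the *input graph* $G$.

**Step 2: node labeling.** A node $t$ receives the feature vector

$$\mathbf h^0_t=\text{one-hot}(d(t,u))\oplus\text{one-hot}(d(t,v)),$$

where $\oplus$ is concatenation and each distance is measured while avoiding the other target. The nodes $u$ and $v$ have labels $(0,1)$ and $(1,0)$. Out-of-range distances may be placed in any slot other than that of $0$.

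Let $\mathbf p$ be the row vector that reads slot $0$ of the first block, and $\mathbf c$ the row vector that sums the first block. The main proof uses only the identities

$$\mathbf p\,\mathbf h^0_t=[t=u],\qquad \mathbf c\,\mathbf h^0_t=1. \tag{1}$$

**Step 3: GNN scoring.** For $l=1,\dots,k$, the states are

$$\mathbf h^l_t=\operatorname{ReLU}\Big(\mathbf W^l_{\rm self}\mathbf h^{l-1}_t+\sum_r\ \sum_{s\,:\,r(s,t)}\alpha^l_{rqst}\,\mathbf W^l_r\mathbf h^{l-1}_s\Big), \tag{2}$$

with attention weights

$$\alpha^l_{rqst}=\sigma\Big(\mathbf A^l_2\operatorname{ReLU}\big(\mathbf A^l_1(\mathbf h^{l-1}_s\oplus\mathbf h^{l-1}_t\oplus\mathbf e^a_r\oplus\mathbf e^a_q)+\mathbf b^l_1\big)+\mathbf b^l_2\Big). \tag{3}$$

Here $\sigma(x)=1/(1+e^{-x})$, and $\mathbf e^a_r$ is the attention embedding of $r$. The output is

$$\operatorname{score}(u,q,v)=\mathbf W^{T}\big(\mathbf h^k_G\oplus\mathbf h^k_u\oplus\mathbf h^k_v\oplus\mathbf e_q\big), \tag{4}$$

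where $\mathbf h^k_G$ is the mean of the final states and $\mathbf e_q$ is another relation embedding.

In dimension $d=1$, the relation embeddings and the states of layers $1,\dots,k$ are scalars. The first-layer matrices $\mathbf W^1_r$ and $\mathbf W^1_{\rm self}$ are then row vectors acting on the labels. Messages in (2) follow the direction of the edges, as in the original proof. Appendix B covers the opposite convention, basis sharing and JK connections.

### 3.2 Theoretical Analysis

Consider a path rule

$$\mathcal R:\quad r_0(X,Y)\leftarrow r_1(X,Z_1)\wedge r_2(Z_1,Z_2)\wedge\dots\wedge r_k(Z_{k-1},Y),$$

where $k\ge1$ and any of $r_0,\dots,r_k$ may coincide. A *grounding* of its body at $(u,v)$ is a sequence of nodes $u=z_0,z_1,\dots,z_k=v$ with $r_l(z_{l-1},z_l)$ for every $l$. The number of groundings in $G$ is

$$N_G(u,v)=\sum_{z_1,\dots,z_{k-1}}\ \prod_{l=1}^k\,[r_l(z_{l-1},z_l)]. \tag{5}$$

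The body is satisfied when this number is non-zero.

**Theorem 1.** *For every path rule $\mathcal R$ of length $k$, there are parameters for GraIL with $k$ layers and $d=1$ such that, on every input graph $G$ and query $(u,q,v)$,*

$$\operatorname{score}(u,q,v)=C_k\,[q=r_0]\,N_G(u,v),$$

*where $C_k>0$ depends only on $k$. In particular, the score is non-zero if and only if $q$ is the head of $\mathcal R$ and the body is satisfied with $X=u$ and $Y=v$.*

The last sentence is the theorem of Teru et al. in the stronger form of their appendix. The case $q=r_0$ is the form in their main text. One parameter setting serves graphs of every size.

The idea of the proof is to give layer $l$ weight zero on every relation except $r_l$, so that each layer extends walks by one atom of the body. All edges receive a common attention value $\alpha$, which exceeds $\frac12$ for the head and equals $\frac12$ for any other query. The labels contain the constant $1$ by (1), so the first layer can subtract $\frac12$. This erases the signal for every wrong query.

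Theorem 1 concerns the graph on which messages are passed, as does the original proof. It transfers to the whole KG as follows.

**Corollary 1.** *Let $\rho\ge k-1$. Every grounding in $K$ is a grounding in $G$, and every other grounding in $G$ uses the inserted edge. Hence, if $r_0$ does not occur in the body, Theorem 1 holds with $N_K$ in place of $N_G$.*

### 3.3 Scope of the Statement

The original statement lets the variables range over "arbitrary unique entities". We take this to mean that each variable denotes one entity, with repetitions allowed. The original induction does the same, since it extends walks without checking for repeated nodes. One might instead ask for pairwise distinct entities. One might also ask to evaluate the body in $K$ even when it contains the head. Either change makes the theorem false.

**Proposition 1.** *For each condition below there is a path rule such that no GraIL model with $\rho\ge2$, of any depth and dimension, has $\operatorname{score}(u,r_0,v)\ne0$ exactly when the condition holds:*

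*(a) the body has a grounding at $(u,v)$ by pairwise distinct entities;*

*(b) the body has a grounding at $(u,v)$ in $K$, before the query edge is inserted.*

Both the corollary and the proposition are proved in Appendix C. We make no claim about the separate corollary of Teru et al. on counting how many of several rules are satisfied.

## 4. Conclusion

With explicit weights, one-dimensional GraIL counts the groundings of a path rule, and the encoding theorem follows at once. The construction also separates the roles of the components. The labels mark the source, the relation weights select the path, and attention is used only to recognize the head.

## Appendix A. Proof of Theorem 1

Set every parameter to zero except the following:

| Component | Values |
|---|---|
| Attention, in all layers | $\mathbf e^a_{r_0}=1,\quad \mathbf A^l_1=(0,\dots,0,1),\quad \mathbf A^l_2=1$ |
| Layer $1$ | $\mathbf W^1_{r_1}=\mathbf p,\quad \mathbf W^1_{\rm self}=-\tfrac12\mathbf c$ |
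| Layers $l=2,\dots,k$ | $\mathbf W^l_{r_l}=1$ |
| Output | $\mathbf W^T=(0,0,1,0)$ |

By (3), every attention weight equals $\alpha=\sigma([q=r_0])\ge\frac12$. By (1) and (2), the first layer computes

$$\mathbf h^1_t=\operatorname{ReLU}\big(\alpha\,[r_1(u,t)]-\tfrac12\big)=\big(\alpha-\tfrac12\big)\,[r_1(u,t)].$$

The later layers have non-negative inputs and weights, so their ReLU has no effect:

$$\mathbf h^l_t=\alpha\sum_s \mathbf h^{l-1}_s\,[r_l(s,t)]\qquad(2\le l\le k).$$

Substituting each layer into the next produces the sum (5):

$$\operatorname{score}(u,q,v)=\mathbf h^k_v=\big(\alpha-\tfrac12\big)\,\alpha^{k-1}\,N_G(u,v).$$

If $q\neq r_0$, then $\alpha=\frac12$ and the coefficient is zero. If $q=r_0$, it is $C_k=(\sigma(1)-\frac12)\,\sigma(1)^{k-1}>0$. ∎

## Appendix B. Other Model Variants

**Basis sharing.** The construction has $\mathbf W^1_r=[r=r_1]\,\mathbf p$, and $\mathbf W^l_r=[r=r_l]$ for $l\ge2$. One basis matrix per layer therefore suffices.

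**JK connections.** In this variant the output reads the states of all layers. Put weight $1$ on $\mathbf h^k_v$ and $0$ elsewhere.

**Direction of messages.** The main text of Teru et al. aggregates over outgoing neighbors, which replaces $r(s,t)$ by $r(t,s)$ in (2). In that case let $\mathbf p$ and $\mathbf c$ act on the second block of the label, use $r_{k+1-l}$ in layer $l$, and output $\mathbf h^k_u$. The same three equations then build the sum (5) from $v$ back to $u$.

## Appendix C. Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** Take a grounding $z_0,\dots,z_k$ in $K$. Each of its non-target nodes is joined to each target by at most $k-1$ edges of the grounding itself. So all its nodes are selected in Step 1, and none can be discarded while the others remain. The grounding therefore lies in $G$.

Conversely, the only edge of $G$ that can lie outside $K$ is $(u,q,v)$. If $q=r_0$ and $r_0$ is absent from the body, no grounding uses this edge, so $N_G=N_K$. If $q\ne r_0$, both sides of the claimed formula vanish. ∎

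If pruning instead uses the target-avoiding distances of Step 2, this argument retains the groundings whose intermediate nodes avoid $u$ and $v$. Theorem 1 does not depend on that choice.

**Proof of Proposition 1.** (a) Take $k=4$ and five different relations $r_0,\dots,r_4$. Two graphs $K$ and $K'$ have nodes $u,v,a_1,a_2,b_1,b_2$ and share the edges

$$r_1(u,a_i),\quad r_2(a_i,b_i),\quad r_4(a_i,v),\quad r_4(b_i,v)\qquad(i=1,2).$$

In addition, $K$ has the edges $r_3(b_i,a_i)$, while $K'$ has the edges $r_3(b_i,a_{3-i})$. The groundings in $K$ are $u,a_i,b_i,a_i,v$, and each repeats a node. In $K'$, the grounding $u,a_1,b_1,a_2,v$ does not. Step 1 removes no node, and the inserted $r_0$-edge creates no grounding.

Divide the nodes into four types, $u$, $v$, $a$ and $b$. In both graphs the $a_i$ have label $(1,1)$ and the $b_i$ have label $(2,1)$. For each relation, a node's numbers of in-neighbors and out-neighbors of each type depend only on its own type, and they agree in the two graphs. Induction on $l$ in (2) and (3) shows that, for any parameters, $\mathbf h^l_t$ also depends only on the type of $t$ and agrees in the two graphs. The two scores are therefore equal.

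(b) Take the rule $r_0(X,Y)\leftarrow r_0(X,Z)\wedge r(Z,Y)$ with $r\ne r_0$. Let

$$K=\{(u,r,v),\,(v,r,v)\},\qquad K'=K\cup\{(u,r_0,v)\}.$$

The body holds at $(u,v)$ in $K'$ and fails in $K$. For the query $(u,r_0,v)$, both yield the same labeled input graph, and hence the same score. ∎
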